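# Exact Step-Size Conditions for Distributed Stochastic Gradient Descent on Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which gradient step-sizes $\alpha_k$ and consensus step-sizes $\beta_k$, with monotone ratio, make distributed stochastic gradient descent converge on all smooth non-convex problems. On a connected undirected network, the last iterates reach consensus and stationarity in mean square if and only if $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\alpha_k/\beta_k\to0$. The same holds on every reversible directed network. On every other strongly connected network, exactly one more condition is needed: $\sum\alpha_k^3/\beta_k^2<\infty$. Convergence is also almost sure, and the local objectives need only be bounded below with Lipschitz gradients. When the extra condition fails, the gradient can tend to infinity, even without noise and with a convex, coercive global objective.

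## I. Introduction

When training data are spread over many devices and no server is available, each device can combine a stochastic gradient step of size $\alpha_k$ with a step of size $\beta_k$ toward its neighbors' models. A small $\beta_k$ is attractive because it damps errors in the messages, but it also lets the models separate. This paper determines how small it may be.

George, Yang, Bai and Gurram [1] analyzed this method for $\alpha_k=a(k+1)^{-\delta_2}$ and $\beta_k=b(k+1)^{-\delta_1}$ on undirected graphs. Their Theorems 1 and 5 show that the disagreement and the average gradient vanish in mean square. They assume that the local objectives, their gradients and their Hessians are all Lipschitz, and that $0<3\delta_1<\delta_2\le1$ and $\delta_1+\delta_2>1$. This forces $\delta_1<1/3$ and $\delta_2>3/4$.

Other asymptotic results restrict either the landscape or the step-sizes. The analyses in [2], [3] place conditions on the critical points. The closest later work, by Swenson, Murray, Poor and Kar [4], proves almost sure convergence on undirected graphs for $0<\delta_1<\delta_2$ and $1/2<\delta_2\le1$. It also treats nonsmooth losses, which we do not. However, it requires every local gradient to point outward far from the origin and the non-critical values to be dense. Zeng and Yin [5] treat exact, bounded gradients with constant $\beta_k$. Wang and Başar [6] allow quantized messages under the condition $\sum\alpha_k^2/\beta_k<\infty$.

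Finite-time analyses such as [7], [8] bound time averages of the gradient in the non-convex case. Their error terms correspond to $\alpha_k^3/\beta_k^2$, which suggests that summability of this quantity is sufficient. To our knowledge, it was not known on which networks it is necessary. For a single agent, last-iterate convergence without bounded gradients or Lipschitz Hessians is proved in [9], [10].

We make three contributions:

1. We prove the conclusion of [1], together with almost sure convergence, without Lipschitz objectives, Hessians, coercivity or conditions on critical values. On undirected graphs, $\alpha_k/\beta_k$ may decrease to zero arbitrarily slowly.
2. For each fixed strongly connected network, we give necessary and sufficient conditions on step-sizes with monotone ratio. Necessity holds even under all the objective and noise assumptions of [1].
3. We show that the failure on non-reversible networks can be divergence to infinity, and that an oscillating ratio can destroy convergence on any network.

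### A. Notation

There are $n\ge2$ agents, and agent $i$ gives weight $a_{ij}\ge0$ to agent $j$. The Laplacian acts on stacked vectors $\mathbf u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$ by $(\mathcal L\mathbf u)_i=\sum_ja_{ij}(u_i-u_j)$. A strongly connected graph has a unique positive probability vector $\mu$ with $\mu^\top\mathcal L=0$. The graph is *reversible* if $\mu_ia_{ij}=\mu_ja_{ji}$ for all $i,j$. Undirected graphs are reversible, with $\mu_i=1/n$.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. Stacked vectors carry the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_i\mu_iu_i^\top v_i$ and its norm $\|\cdot\|$. Reversibility means that $\mathcal L$ is self-adjoint. Set
$$\mathbf 1x=(x,\dots,x),\quad \bar u=\sum_i\mu_iu_i,\quad J\mathbf u=\mathbf 1\bar u,\quad M=I-J,\quad\tilde{\mathbf u}=M\mathbf u,$$
and let $\mathcal S$ be the range of $M$. We have $J\mathcal L=\mathcal LJ=0$ and
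$$\langle\mathbf u,\mathcal L\mathbf u\rangle=\tfrac12\sum_{i,j}\mu_ia_{ij}|u_i-u_j|^2.\tag{1}$$
Hence $\mathcal L$ is invertible on $\mathcal S$, and we put $G=(\mathcal L|_{\mathcal S})^{-1}M$. The letter $C$ denotes deterministic constants independent of $k$, and $\asymp$ denotes equality up to constant factors.

## II. Distributed Machine Learning

Agent $i$ has a risk $f_i:\mathbb R^d\to\mathbb R$, typically the mean of a loss $\ell(w,\xi)$ over its own samples $\xi$. The network seeks a critical point of
$$f(w)=\sum_i\mu_if_i(w).$$
On undirected or weight-balanced graphs, this is the objective of [1] divided by $n$.

Let $F(\mathbf w)=\sum_i\mu_if_i(w_i)$. In our inner product, $\nabla F(\mathbf w)=(\nabla f_1(w_1),\dots,\nabla f_n(w_n))$. Its average is denoted by $\overline{\nabla F}(\mathbf w)$.

## III. Distributed SGD

Starting from a deterministic $\mathbf w_0$, the algorithm of [1] updates $\mathbf w_k=(w_1(k),\dots,w_n(k))$ by
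$$\mathbf w_{k+1}=(I-\beta_k\mathcal L)\mathbf w_k-\alpha_k\big(\nabla F(\mathbf w_k)+\boldsymbol\nu_k\big),\tag{2}$$
where $\boldsymbol\nu_k$ is the gradient noise. We allow general step-sizes, including the power schedules
$$\alpha_k=a(k+1)^{-\delta_2},\qquad\beta_k=b(k+1)^{-\delta_1},\qquad a>0,\ \delta_1\ge0.\tag{3}$$
Throughout,
$$\gamma_k=\frac{\alpha_k}{\beta_k},\qquad x_k=\bar w_k,\qquad h_k=\overline{\nabla F}(\mathbf w_k),\qquad\mathcal E_k=\|\tilde{\mathbf w}_k\|^2+|h_k|^2.$$
The convergence established in [1] is $\mathbb E\,\mathcal E_k\to0$.

### A. Assumptions

**Assumption 1.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

After adding constants, we may take $f_i\ge0$. Both $|\nabla f(x_k)|^2$ and $|\nabla f(w_i(k))|^2$ are at most $C\mathcal E_k$, so $\mathcal E_k$ measures stationarity of every agent's own model.

**Lemma 1.** Under Assumption 1, $\|\nabla F(\mathbf u)\|^2\le2LF(\mathbf u)$ and $F(\mathbf u+\mathbf v)\le2F(\mathbf u)+L\|\mathbf v\|^2$.

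*Proof.* Smoothness gives $0\le F(\mathbf u+\mathbf v)\le F(\mathbf u)+\langle\nabla F(\mathbf u),\mathbf v\rangle+\frac L2\|\mathbf v\|^2$. Taking $\mathbf v=-\nabla F(\mathbf u)/L$ proves the first claim. Young's inequality then gives the second. ∎

**Assumption 2.** The iterates are adapted to a filtration $(\mathcal F_k)$. With $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$ and a constant $\sigma$,
$$\mathbb E_k\boldsymbol\nu_k=0,\qquad\mathbb E_k\|\boldsymbol\nu_k\|^2\le\sigma^2(1+F(\mathbf w_k)).$$

This is a form of the condition in [11]. By Lemma 1, it includes the noise assumptions of [1]. As there, the noise may depend on time and may be correlated across agents.

**Assumption 3.** The graph is strongly connected, $\alpha_k>0$ and $0<\beta_k\le b$. Apart from its simple eigenvalue $1$, the $n\times n$ matrix $I-b\mathcal L$ has only eigenvalues of modulus less than one.

**Lemma 2.** Under Assumption 3, there are $\lambda\in(0,1/b)$ and an inner-product norm $\|\cdot\|_*$ such that
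$$\|(I-\beta\mathcal L-\lambda\beta J)\mathbf u\|_*\le(1-\lambda\beta)\|\mathbf u\|_*\qquad(0\le\beta\le b).$$

*Proof.* Set $\|\mathbf u\|_*^2=|\bar u|^2+\sum_{m\ge0}\|(I-b\mathcal L)^m\tilde{\mathbf u}\|^2$. On $\mathcal S$ we have $\|(I-b\mathcal L)\mathbf u\|_*^2=\|\mathbf u\|_*^2-\|\mathbf u\|^2$. This gives the claim on $\mathcal S$ for $\beta=b$ and small $\lambda$. Convex combination with $I$ gives it for $\beta\le b$. On the consensus subspace, which is orthogonal to $\mathcal S$, the operator is multiplication by $1-\lambda\beta$. ∎

## IV. Convergence Analysis

We first bound the risk and the weighted sum of squared gradients (Theorem 1). From these bounds we obtain consensus (Theorem 2) and last-iterate convergence (Theorem 3). Theorem 4, the main result, shows that the conditions are exact. Theorems 5 and 6 describe what can happen outside them.

The basic step-size conditions are
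$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\gamma_k\to0.\tag{4}$$
With $\rho_k=\sup_{j\ge k}\gamma_j$, we add either of the following:

- **(R)** The graph is reversible and $\sum_k|\gamma_{k+1}-\gamma_k|<\infty$.
- **(S)** $\sum_k\alpha_k\rho_k^2<\infty$.

**Theorem 1.** Let Assumptions 1–3, condition (4), and either (R) or (S) hold. Then
$$\sup_k\mathbb Ef(x_k)<\infty,\qquad\sup_kf(x_k)<\infty\ \text{ a.s.},\qquad\sum_k\alpha_k\mathbb E|h_k|^2<\infty.$$

*Proof.* See Appendix B. ∎

The proof starts from the penalized objective $F(\mathbf w)+\langle\mathbf w,\mathcal L\mathbf w\rangle/(2\gamma_k)$ of [12], [5], [1]. Its curvature is of order $1/\gamma_k$, which is why [1] needs $\sum\alpha_k\beta_k<\infty$. We minimize it over the disagreement, in the spirit of singular perturbation theory [13], and obtain a function whose curvature is bounded uniformly in $k$. Using lower bounds on the $f_i$ in place of bounded heterogeneity is a known device; see, for example, [14].

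**Theorem 2.** Under the hypotheses of Theorem 1, $\tilde{\mathbf w}_k\to0$ in mean square and almost surely. For the schedules (3), $\mathbb E\|\tilde{\mathbf w}_k\|^2=O(k^{-2(\delta_2-\delta_1)})$.

*Proof.* See Appendix C. ∎

This rate is faster than the $O(k^{-\delta_2})$ of [1] throughout the range considered there.

**Theorem 3.** Under the hypotheses of Theorem 1, $\mathbb E\,\mathcal E_k\to0$, and $\mathcal E_k\to0$ almost surely.

*Proof.* See Appendix D. ∎

Call a function *regular* if it is $C^\infty$ and is bounded together with its first three derivatives. Call a problem regular if all $f_i$ are regular and the noise is conditionally centered with uniformly bounded conditional variance. Regular problems satisfy every assumption of [1] on the objectives and the noise.

**Theorem 4.** Fix a dimension $d\ge1$, and a graph and step-sizes satisfying Assumption 3, with $\gamma_k$ monotone. The following are equivalent.

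1. $\mathbb E\,\mathcal E_k\to0$ for every problem satisfying Assumptions 1–2 and every initial point.
2. $\mathbb E\,\mathcal E_k\to0$ for every regular problem and every initial point.
3. Condition (4) holds, and either the graph is reversible or
$$\sum_k\frac{\alpha_k^3}{\beta_k^2}<\infty.\tag{5}$$

*Proof.* See Appendix E. ∎

For the schedules (3), the exact convergence regions are therefore as follows.

| Network | Necessary and sufficient condition |
|---|---|
| Reversible, in particular undirected | $\frac12<\delta_2\le1$ and $\delta_1<\delta_2$ |
| Not reversible | $\frac12<\delta_2\le1$ and $3\delta_2-2\delta_1>1$ |

**Remark 1.** The following heuristic explains the dichotomy. The disagreement is close to $-\gamma_kG\nabla F(\mathbf 1x_k)$, so for $d=1$ the average feels an extra force $\gamma_k\langle\frac{d}{dx}\nabla F,G\nabla F\rangle$. If $G$ is self-adjoint, this is the derivative of the small potential $\frac{\gamma_k}2\langle\nabla F,G\nabla F\rangle$. Otherwise it can keep one sign forever. It can then push $x_k$ up a slope of order $\gamma_k$ at a speed of order $\gamma_k$. The total gain in height is of order $\sum\alpha_k\gamma_k^2$, which is the series in (5).

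With unbounded gradients, this effect reinforces itself, and even a subsequence need not approach stationarity.

**Theorem 5.** Let Assumption 3 hold on a non-reversible graph, with step-sizes (3), $\delta_1<\delta_2$ and $3\delta_2-2\delta_1\le1$. There are smooth $f_i:\mathbb R\to[0,\infty)$ with Lipschitz first and second derivatives such that:

- $f(x)=c\,(X^2+x^2)^{3/4}$ for some $c,X>0$, so $f$ is strictly convex and coercive;
- with exact gradients and any sufficiently large common initial value, $h_k$ is unbounded and $f'(w_i(k))\to\infty$ for every $i$.

*Proof.* See Appendix F. ∎

Finally, the monotonicity in Theorem 4 cannot simply be omitted. If the step-sizes are specified only up to constant factors, as in [4], reversibility no longer helps.

**Theorem 6.** Fix a graph and $b$ as in Assumption 3, and let $0\le\delta_1<\delta_2$ and $\frac12<\delta_2\le1$. Consider all step-sizes with $\alpha_k\asymp(k+1)^{-\delta_2}$, $\beta_k\asymp(k+1)^{-\delta_1}$ and $\beta_k\le b$. Then $\mathbb E\,\mathcal E_k\to0$ for all of them, on all problems satisfying Assumptions 1–2 and from all initial points, if and only if $3\delta_2-2\delta_1>1$. Otherwise convergence can fail on a regular problem without noise.

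*Proof.* See Appendix G. ∎

**Remark 2.** The examples behind (5) and Theorems 5–6 have unbounded iterates. They do not contradict results whose assumptions confine the iterates, such as [4]. The mechanism in Theorem 6 is analogous to a flashing ratchet [15].

## V. Application to Distributed Supervised Learning

Suppose that each sample loss $\ell(\cdot,\xi)$ is nonnegative with an $L$-Lipschitz gradient, and that the agents draw fresh uniform mini-batches. As in Lemma 1, $|\nabla\ell|^2\le2L\ell$, so Assumptions 1–2 hold with $\sigma^2=2L$. This covers a sigmoid unit with squared error and weight decay, and a linear classifier with squared hinge loss. Neither objective is Lipschitz, and the second is not twice differentiable.

The experiments of [1] use ten agents on an undirected ring with $(\delta_1,\delta_2)=(1/3,1)$. This pair violates the strict inequality $3\delta_1<\delta_2$ required there. The schedule does satisfy (4) and (R).

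Theorems 1–3 also extend to noisy links, apart from the rate in Theorem 2. Suppose that received models carry conditionally centered errors with bounded conditional variance, and that $\sum\beta_k^2<\infty$. Absorbing these errors into $\alpha_k\boldsymbol\nu_k$ adds $C\beta_k^2$ to its variance bound, and hence to (12), (13) and (14) below. This term is summable and $o(\beta_k)$, so the proofs apply as written.

For example, take $(\delta_1,\delta_2)=(0.55,0.6)$ and $b=1/4$. The directed and the undirected ring of ten agents, with unit weights, have the same objective $f$. On the directed ring, Theorem 5 gives risks for which every agent diverges. On the undirected ring, with the same risks and step-sizes, every agent converges to the unique minimizer, even over noisy links.

## VI. Conclusion

For step-sizes with monotone ratio, mean-square convergence of distributed SGD on all smooth, lower bounded problems is now characterized on every strongly connected network. Beyond the stability bound on $\beta_k$, the network enters only through its reversibility. For irregular ratios, Theorem 3 gives sufficient conditions and Theorem 6 gives the exact worst-case exponents. A characterization of each individual irregular sequence remains open.

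## Appendix

### A. Useful Lemmas

**Lemma 3.**

(a) Let $U_k,u_k\ge0$ be adapted and integrable, with $\mathbb E_kU_{k+1}\le(1+\Delta_k)U_k-u_k$ for a deterministic summable sequence $\Delta_k\ge0$. Then $\sup\mathbb EU_k<\infty$, $\sup U_k<\infty$ a.s., and $\sum\mathbb Eu_k<\infty$.

(b) Let $v_k,c_k\ge0$ and $v_{k+1}\le(1-t_k)v_k+t_kc_k$, where $t_k\in[0,1]$ and $\sum t_k=\infty$. Then $\limsup v_k\le\limsup c_k$.

*Proof.* Part (a) follows from the Robbins–Siegmund theorem [16], applied to the recursion and to its expectation. For (b), if $c>\limsup c_k$, then eventually $(v_{k+1}-c)_+\le(1-t_k)(v_k-c)_+$. ∎

On any graph, set $\Phi_0=f$ and $\mathbf z_0=0$. On a reversible graph, for $0<\theta\le\theta_*:=1/(4L\|G\|)$, set
$$\Phi_\theta(x)=\min_{\mathbf z\in\mathcal S}\Big\{F(\mathbf 1x+\mathbf z)+\frac{\langle\mathbf z,\mathcal L\mathbf z\rangle}{2\theta}\Big\}.$$

**Lemma 4.** Under Assumption 1, the minimizer $\mathbf z_\theta(x)$ exists and is unique. Uniformly over the admissible $\theta,\theta'$:

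(a) $\mathcal L\mathbf z_\theta(x)=-\theta M\nabla F(\mathbf 1x+\mathbf z_\theta(x))$ and $\|\mathbf z_\theta(x)\|\le C\theta\sqrt{f(x)}$.

(b) $\|\mathbf z_{\theta'}(x')-\mathbf z_\theta(x)\|\le C\theta'|x'-x|+C|\theta'-\theta|\sqrt{f(x)}$.

(c) $\frac23f\le\Phi_\theta\le f$ and $|\Phi_{\theta'}-\Phi_\theta|\le C|\theta'-\theta|f$.

(d) $\nabla\Phi_\theta(x)=\overline{\nabla F}(\mathbf 1x+\mathbf z_\theta(x))$, and this map is $C$-Lipschitz.

*Proof.* Everything is immediate for $\theta=\theta'=0$. For $\theta>0$, self-adjointness of $\mathcal L$ shows that the penalty has gradient $\mathcal L\mathbf z/\theta$ and is $4L$-strongly convex on $\mathcal S$. The minimizer therefore exists, is unique, and satisfies $\mathbf z=-\theta G\nabla F(\mathbf 1x+\mathbf z)$. By Lemma 1,
$$\|\mathbf z\|\le\theta\|G\|\big(\sqrt{2Lf(x)}+L\|\mathbf z\|\big).$$
This gives (a), and also $\|\nabla F(\mathbf 1x+\mathbf z)\|\le C\sqrt{f(x)}$. With $\mathbf z'=\mathbf z_{\theta'}(x')$,
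$$\mathbf z'-\mathbf z=-\theta'G\big[\nabla F(\mathbf 1x'+\mathbf z')-\nabla F(\mathbf 1x+\mathbf z)\big]-(\theta'-\theta)G\nabla F(\mathbf 1x+\mathbf z).$$
Since $\theta'\|G\|L\le1/4$, (b) follows.

Taking $\mathbf z=0$ gives $\Phi_\theta\le f$. The minimized expression is at least $f-\sqrt{2Lf}\,\|\mathbf z\|+\frac32L\|\mathbf z\|^2\ge\frac23f$. That expression is $C^1$ and its minimizer is continuous, so the envelope theorem gives the gradient in (d) and
$$|\partial_\theta\Phi_\theta|=\frac{\langle\mathbf z_\theta,\mathcal L\mathbf z_\theta\rangle}{2\theta^2}\le Cf.$$
By (a), $\Phi_\theta\to f$ as $\theta\to0$, so integration completes (c). The Lipschitz bound in (d) follows from (b). ∎

The next lemma builds a bounded function with gentle ascents and infinitely many steep descents.

**Lemma 5.** Let $\eta>0$, and let $s:[0,\infty)\to(0,\infty)$ be nonincreasing with $\int_0^\infty s=\infty$. There are a regular $\psi:\mathbb R\to\mathbb R$, a number $c_*>0$, and intervals $[c_m,c_m+1]$ with $c_{m+1}\ge2c_m+2\ge2$, called *cliffs*, such that:

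- $|\psi'|,|\psi''|\le\eta$, and $\psi'\le s$ on $[0,\infty)$;
- $\psi'\ge0$ off the cliffs, and $\psi'\le-c_*$ on the middle third of each cliff.

*Proof.* Take a smooth $B$ that is positive on $(0,1)$ and zero elsewhere, with $B,|B'|\le\min\{1,\eta\}$. Put $\psi'(x)=\sum_{j\ge0}t_jB(x-j)$, with coefficients chosen as follows. Use $t_j=\min\{1,s(j+1)\}$ until the running sum is at least $1$, which happens because $\int s=\infty$. Insert enough zeros to meet the spacing requirement. Then use one coefficient $-1$, which makes a cliff, and repeat. The running sum stays in $[0,2]$, so $\psi$ is bounded. The other properties are immediate. ∎

Now let $d=1$ and let the graph be non-reversible. The form $\langle\cdot,G\cdot\rangle$ on $\mathcal S$ is not symmetric, and by (1) its symmetric part is positive definite. Choose a plane on which its skew part is nonzero, and a basis of that plane that is orthonormal for the symmetric part. After reordering and a common rescaling, we obtain $\mathbf p,\mathbf q\in\mathcal S$ with
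$$\langle\mathbf p,G\mathbf p\rangle=\langle\mathbf q,G\mathbf q\rangle,\qquad\langle\mathbf q,G\mathbf p\rangle=-\langle\mathbf p,G\mathbf q\rangle=3.$$
For $R>0$, the curve $\mathbf u(\phi)=R(\mathbf p\cos\phi+\mathbf q\sin\phi)$ then satisfies
$$\langle\mathbf u'(\phi),G\mathbf u(\phi)\rangle=3R^2\quad\text{for all }\phi.\tag{6}$$
Put $Y_k=1+\sum_{j<k}\alpha_j\gamma_j$.

**Lemma 6.** Let Assumption 3 hold on a non-reversible graph, let $\gamma_k$ be nonincreasing with limit zero, and let $R>0$. There are $\eta\in(0,1]$ and $K_0<\infty$ with the following property. Let $A>0$ and $f$ be smooth functions on $\mathbb R$ with $|A'|\le\eta$, $|f'|\le A$ and $|f''|\le\eta$. Define
$$\phi(x)=\int_0^x\frac{dt}{A(t)},\qquad f_i(x)=f(x)+\int_0^xA(t)\,u_i(\phi(t))\,dt,$$
so that $\sum_i\mu_if_i=f$. Suppose that, for every $k$,
$$f'(x)/A(x)\le R^2\gamma_k\quad\text{whenever }\phi(x)\ge R^2Y_k.\tag{7}$$
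If (2) is run without noise from $\mathbf 1x_0$ with $\phi(x_0)\ge K_0$, then $\phi(x_k)\ge R^2Y_k$ and $\|\tilde{\mathbf w}_k\|\le K_0A(x_k)$ for all $k$.

*Proof.* Constants in this proof do not depend on $\eta$, $A$, $f$ or $x_0$. Write $A=A(x)$ and $\phi=\phi(x)$, and let $\eta|\zeta|\le1/2$. Then
$$|A(x+A\zeta)/A-1|\le\eta|\zeta|,\qquad|\phi(x+A\zeta)-\phi-\zeta|\le\eta\zeta^2.\tag{8}$$
Consequently $|f_i'(x+A\zeta)|\le CA$ and
$$\frac{f_i'(x+A\zeta)}A=\frac{f'(x)}A+u_i(\phi)+u_i'(\phi)\zeta+O(\eta|\zeta|+\zeta^2).\tag{9}$$

*Step 1: the scaled disagreement is bounded.* Put $A_k=A(x_k)$, $\phi_k=\phi(x_k)$ and $\boldsymbol\zeta_k=\tilde{\mathbf w}_k/A_k$. Suppose all entries of $\boldsymbol\zeta_k$ have modulus at most $1/(2\eta)$. Then $|x_{k+1}-x_k|\le C\alpha_kA_k$. Since $\alpha_k\le\gamma_0\beta_k\le\gamma_0b$, for small $\eta$ we have $A_k/A_{k+1}=1+O(\eta\alpha_k)$. Lemma 2 gives
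$$\|\boldsymbol\zeta_{k+1}\|_*\le(1+C\eta\beta_k)\big[(1-\lambda\beta_k)\|\boldsymbol\zeta_k\|_*+C\beta_k\big]\le(1-\tfrac\lambda2\beta_k)\|\boldsymbol\zeta_k\|_*+C_1\beta_k.$$
For small $\eta$, the bound $\|\boldsymbol\zeta_k\|_*\le2C_1/\lambda$ implies the supposition. Since $\boldsymbol\zeta_0=0$, both hold for all $k$ by induction.

*Step 2: the disagreement follows the curve.* Let $\mathbf e_k=\boldsymbol\zeta_k+\gamma_kG\mathbf u(\phi_k)\in\mathcal S$ and $D_k=\|\mathbf e_k\|_*$. Since $D_k$ is bounded,
$$\|\boldsymbol\zeta_k\|\le C(\gamma_k+D_k),\qquad\|\boldsymbol\zeta_k\|^2\le C(\gamma_k^2+D_k).$$
By (9),
$$\boldsymbol\zeta_{k+1}=(I-\beta_k\mathcal L)\boldsymbol\zeta_k-\alpha_k\mathbf u(\phi_k)+O(\alpha_k\|\boldsymbol\zeta_k\|+\alpha_k^2).$$
Using $\mathcal LG\mathbf u=\mathbf u$, $|\phi_{k+1}-\phi_k|\le C\alpha_k$ and $\alpha_k\le b\gamma_k$, we get
$$D_{k+1}\le(1-\lambda\beta_k+C\alpha_k)D_k+C\alpha_k\gamma_k+C(\gamma_k-\gamma_{k+1}).$$
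Multiplying by $\gamma_k\ge\gamma_{k+1}$ yields
$$(\lambda-C\gamma_k)\alpha_kD_k\le\gamma_kD_k-\gamma_{k+1}D_{k+1}+C\alpha_k\gamma_k^2+C(\gamma_k-\gamma_{k+1}).$$
We have $C\gamma_k\le\lambda/2$ outside a fixed finite set of indices, and $D_k$ is bounded. Hence, for every $m$,
$$\sum_{k<m}\alpha_kD_k\le C+C\sum_{k<m}\alpha_k\gamma_k^2.\tag{10}$$

*Step 3: the average advances.* Average (9) with weights $\mu_i$, and apply (8) and (6):
$$\phi_{k+1}-\phi_k=\alpha_k\Big[3R^2\gamma_k-\frac{f'(x_k)}{A_k}+O(\eta\gamma_k+\gamma_k^2+D_k)\Big].$$
By (10), the errors up to time $m$ total at most $C+C\sum_{k<m}\alpha_k\gamma_k(\eta+\gamma_k)$. Fix $\eta$ so small that also $C\eta\le R^2/2$. Since $C\gamma_k\le R^2/2$ for all but finitely many $k$,
$$\phi_m\ge\phi_0-C_2+\sum_{k<m}\alpha_k\Big(2R^2\gamma_k-\frac{f'(x_k)}{A_k}\Big)\quad\text{for all }m.$$
If $\phi_0\ge C_2+R^2$, induction using (7) gives $\phi_m\ge R^2Y_m$. Take $K_0\ge C_2+R^2$ large enough to cover the bound of Step 1 as well. ∎

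### B. Proof of Theorem 1

Set $\theta_k=\gamma_k$ in case (R) and $\theta_k=0$ in case (S), and let $\omega_k=|\theta_{k+1}-\theta_k|$. In either case
$$\Delta_k=\alpha_k^2+\omega_k+\rho_k\beta_k(\gamma_k-\theta_k)^2$$
is summable. All iterates are square integrable, by induction and Lemma 1. It therefore suffices to consider $k\ge k_0$, where $\rho_{k_0}\le\min\{1,\theta_*\}$ is as small as needed. The constants in Steps 1 and 2 do not depend on $k_0$.

The map $\mathbf z_\theta$ is only Lipschitz, so evaluating it at $x_{k+1}$ would turn centered noise into a bias. We avoid this with a lagged average:
$$y_{k_0}=x_{k_0},\qquad y_{k+1}=y_k+\lambda\beta_k(x_k-y_k).$$
Note that $y_{k+1}$ is $\mathcal F_k$-measurable. Define
$$\mathbf v_k=\mathbf 1y_k+\mathbf z_{\theta_k}(y_k),\qquad\mathbf e_k=\mathbf w_k-\mathbf v_k,\qquad D_k=\|\mathbf e_k\|_*,$$
and put $P_k=\Phi_{\theta_k}(x_k)$ and $N_k=1+P_k+D_k^2$. Since $\bar e_k=x_k-y_k$, Lemma 4(b) gives $\|\tilde{\mathbf w}_k-\mathbf z_{\theta_k}(x_k)\|\le CD_k$. Lemmas 1 and 4 and Assumption 2 then give
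$$\begin{gathered}|h_k-\nabla\Phi_{\theta_k}(x_k)|\le CD_k,\\ F(\mathbf w_k)+F(\mathbf v_k)+f(y_k)+|h_k|^2+\mathbb E_k\|\boldsymbol\nu_k\|^2\le CN_k.\end{gathered}\tag{11}$$

*Step 1: descent of the average.* We have $x_{k+1}=x_k-\alpha_k(h_k+\bar\nu_k)$. Lemma 4(d), (11) and the inequality $-g^\top h\le-\frac12|h|^2+\frac12|g-h|^2$ give
$$\mathbb E_k\Phi_{\theta_k}(x_{k+1})\le P_k-\tfrac12\alpha_k|h_k|^2+C\alpha_kD_k^2+C\alpha_k^2N_k.$$
By Lemma 4(c), $\Phi_{\theta_{k+1}}\le(1+C\omega_k)\Phi_{\theta_k}$. Therefore
$$\mathbb E_kP_{k+1}\le P_k-\tfrac12\alpha_k|h_k|^2+C_3\alpha_kD_k^2+C(\alpha_k^2+\omega_k)(1+P_k).\tag{12}$$

*Step 2: contraction of the error.* From (2), the recursion for $y_k$ and Lemma 4(a),
$$\mathbf e_{k+1}=(I-\beta_k\mathcal L-\lambda\beta_kJ)\mathbf e_k+\mathbf r_k-\alpha_k\boldsymbol\nu_k,$$
where
$$\begin{aligned}\mathbf r_k={}&-\beta_k(\gamma_k-\theta_k)M\nabla F(\mathbf v_k)-\alpha_kM\big[\nabla F(\mathbf w_k)-\nabla F(\mathbf v_k)\big]\\&-\alpha_k\mathbf 1h_k-\big[\mathbf z_{\theta_{k+1}}(y_{k+1})-\mathbf z_{\theta_k}(y_k)\big].\end{aligned}$$
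This vector is $\mathcal F_k$-measurable. Using Lemma 4(b), (11), $\alpha_k\le\rho_k\beta_k$ and $\theta_{k+1}\le\rho_k$, we find
$$\|\mathbf r_k\|_*\le C\rho_k\beta_kD_k+C\alpha_k|h_k|+C\big(\beta_k(\gamma_k-\theta_k)+\omega_k\big)\sqrt{N_k}.$$
For large $k_0$, Lemma 2 now gives
$$\|\mathbb E_k\mathbf e_{k+1}\|_*\le(1-\tfrac34\lambda\beta_k)D_k+C\beta_k\big(\gamma_k|h_k|+(\gamma_k-\theta_k)\sqrt{N_k}\big)+C\omega_k\sqrt{N_k}.$$

The first two terms total at most $C\sqrt{N_k}$, so the third adds at most $C\omega_kN_k$ to the square. To square the first two, use $((1-t)D+v)^2\le(1-t)D^2+v^2/t$ with $t=\frac34\lambda\beta_k$. The conditional variance adds at most $C\alpha_k^2N_k$. After absorbing $C\beta_k\gamma_k^2D_k^2$ into the contraction, we obtain
$$\begin{aligned}\mathbb E_kD_{k+1}^2\le{}&(1-\tfrac\lambda2\beta_k)D_k^2+C\alpha_k\gamma_k|h_k|^2\\&+C\beta_k(\gamma_k-\theta_k)^2(1+P_k)+C(\alpha_k^2+\omega_k)N_k.\end{aligned}\tag{13}$$

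*Step 3: combination.* Let $K=2C_3/\lambda$ and $U_k=1+P_k+K\rho_kD_k^2$. Add $K\rho_k$ times (13) to (12). Use $\rho_{k+1}\le\rho_k$, $\rho_k\beta_k\ge\alpha_k$ and $\rho_kN_k\le CU_k$. If $k_0$ is so large that $CK\rho_{k_0}^2\le1/4$, then
$$\mathbb E_kU_{k+1}\le(1+C\Delta_k)U_k-\tfrac14\alpha_k|h_k|^2.$$
Lemma 3(a) and $f(x_k)\le\frac32U_k$ finish the proof. ∎

### C. Proof of Theorem 2

The disagreement obeys
$$\tilde{\mathbf w}_{k+1}=(I-\beta_k\mathcal L)\tilde{\mathbf w}_k-\alpha_kM\nabla F(\mathbf w_k)-\alpha_kM\boldsymbol\nu_k.$$
By Lemma 1, both $\|\nabla F(\mathbf w_k)\|^2$ and $\mathbb E_k\|\boldsymbol\nu_k\|^2$ are at most $C(1+f(x_k)+\|\tilde{\mathbf w}_k\|^2)$. Let $v_k=\mathbb E\|\tilde{\mathbf w}_k\|_*^2$. Squaring as in Appendix B, and using Theorem 1 and $\alpha_k^2\le b\beta_k\gamma_k^2$, we get for large $k$
$$v_{k+1}\le(1-\lambda\beta_k)v_k+C\beta_k\gamma_k^2(1+v_k)\le(1-\tfrac\lambda2\beta_k)v_k+C\beta_k\gamma_k^2.\tag{14}$$
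Condition (4) implies $\sum\beta_k=\infty$, so $v_k\to0$ by Lemma 3(b).

For the schedules (3), condition (4) forces $\delta_1<1$. Hence $\gamma_k^2/\gamma_{k+1}^2=1+o(\beta_k)$. Dividing (14) by $\gamma_{k+1}^2$ and applying Lemma 3(b) shows that $v_k/\gamma_k^2$ is bounded.

It now follows that $\sup_k\mathbb E\|\boldsymbol\nu_k\|^2<\infty$. The martingale $\sum\alpha_k\boldsymbol\nu_k$ is thus bounded in $L^2$, and
$$\mathbf T_k:=\sum_{j\ge k}\alpha_j\boldsymbol\nu_j\to0\quad\text{in mean square and a.s.}\tag{15}$$
The vector $\mathbf s_k=\tilde{\mathbf w}_k-M\mathbf T_k$ satisfies
$$\mathbf s_{k+1}=(I-\beta_k\mathcal L)\mathbf s_k-\beta_k\mathcal L\mathbf T_k-\alpha_kM\nabla F(\mathbf w_k).$$
Hence, for large $k$,
$$\|\mathbf s_{k+1}\|_*\le(1-\tfrac\lambda2\beta_k)\|\mathbf s_k\|_*+C\beta_k\big(\|\mathbf T_k\|+\gamma_k\sqrt{f(x_k)}\big).$$
Theorem 1, (15) and Lemma 3(b) give $\mathbf s_k\to0$ a.s., and therefore $\tilde{\mathbf w}_k\to0$ a.s. ∎

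### D. Proof of Theorem 3

The argument is in the spirit of [9], [10]. Let $[\![\cdot]\!]$ denote either the $L^2$ norm or the ordinary norm along one sample path. In the first case, and for almost every path in the second, we have shown that
$$\sum_j\alpha_j[\![h_j]\!]^2<\infty,\qquad[\![\tilde{\mathbf w}_j]\!]\to0,\qquad[\![\mathbf T_j]\!]\to0.$$
For large $k$, choose $m>k$ with $1\le\sum_{j=k}^{m-1}\alpha_j\le2$. By the Cauchy–Schwarz inequality,
$$\sum_{j=k}^{m-1}\alpha_j[\![h_j]\!]\le\tau_k:=\Big(2\sum_{j\ge k}\alpha_j[\![h_j]\!]^2\Big)^{1/2}\to0.$$
Some $j\in[k,m)$ therefore has $[\![h_j]\!]\le\tau_k$. For this $j$, the recursion for the average gives $[\![x_j-x_k]\!]\le\tau_k+[\![\mathbf T_k]\!]+[\![\mathbf T_j]\!]$. Consequently
$$[\![h_k]\!]\le[\![h_j]\!]+L\big([\![x_j-x_k]\!]+[\![\tilde{\mathbf w}_j]\!]+[\![\tilde{\mathbf w}_k]\!]\big)\to0.$$
Together with Theorem 2, this proves both claims. ∎

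### E. Proof of Theorem 4

Under statement 3, $\gamma_k$ is nonincreasing, so it has bounded variation and $\rho_k=\gamma_k$. Theorem 3 gives statement 1, which implies statement 2.

Now assume statement 2. We derive the four conditions in turn. It suffices to give examples with $d=1$, since extra coordinates can be kept at zero. The first two steps are single-agent arguments, included for completeness.

*Step 1: $\sum\alpha_k=\infty$.* Otherwise, take $f_i(x)=c\sin x$ with $0<c\le1/\sum\alpha_k$, no noise and $\mathbf w_0=0$. The agents agree and $|x_k|\le1$, so $|h_k|\ge c\cos1$ for all $k$.

*Step 2: $\sum\alpha_k^2<\infty$.* Suppose not. Take $f_i(x)=\cos x$, $\mathbf w_0=0$ and the same noise at every agent. The noiseless update $Q_k(x)=x+\alpha_k\sin x$ is onto and commutes with translation by $2\pi$.

Let $\varepsilon_k$ be independent variables that equal each of $\pm1$ with probability $\frac12\min\{1,\alpha_k^2\}$, and equal $0$ otherwise. Choose $0=k_0<k_1<\cdots$ so that, for each $m$, with probability at least $1/2$ some $k\in[k_m,k_{m+1})$ has $\varepsilon_k=1$. Working backward in each block, choose targets with
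$$\chi_{k_{m+1}}=\pi/2,\qquad Q_k(\chi_k)=\chi_{k+1}\quad(k_m<k<k_{m+1}).$$

Let $d_k\in[0,2\pi)$ satisfy $Q_k(x_k)+d_k\equiv\chi_{k+1}\pmod{2\pi}$, and set $\boldsymbol\nu_k=-\mathbf 1\varepsilon_kd_k/\alpha_k$. This noise is conditionally centered, with conditional variance at most $4\pi^2$. Once $\varepsilon_k=1$, the iterate matches the target modulo $2\pi$, and the later $d_j$ in that block vanish. Hence $\mathbb E|h_{k_{m+1}}|^2\ge1/2$ for every $m$, a contradiction. In particular, $\alpha_k\to0$.

*Step 3: $\gamma_k\to0$.* Otherwise $\inf\gamma_k>0$ by monotonicity. Take any nonzero $\mathbf p\in\mathcal S$, let $f_i(x)=\cos x+p_i\sin x$, and use no noise. Statement 2 gives $\tilde{\mathbf w}_k\to0$ and $\sin x_k\to0$. Since $x_{k+1}-x_k\to0$, $\cos x_k$ tends to some $c\in\{-1,1\}$. Then
$$\tilde{\mathbf w}_{k+1}-\tilde{\mathbf w}_k=-\alpha_k\big(\gamma_k^{-1}\mathcal L\tilde{\mathbf w}_k+M\nabla F(\mathbf w_k)\big)=-\alpha_k(c\,\mathbf p+o(1)).$$
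As $\sum\alpha_k=\infty$, this contradicts $\tilde{\mathbf w}_k\to0$.

*Step 4: condition (5) on non-reversible graphs.* Suppose $\sum\alpha_k\gamma_k^2=\infty$. Then $Y_k\to\infty$. Define $s=\gamma_0$ on $[0,1)$ and $s=\gamma_k$ on $[Y_k,Y_{k+1})$. This function is nonincreasing, and $\int_1^\infty s=\sum\alpha_k\gamma_k^2=\infty$.

Take $\eta$ from Lemma 6 with $R=1$, and then $\psi$ from Lemma 5. Apply Lemma 6 with $A\equiv1$ and $f=\psi$. Here $\phi(x)=x$, and the local objectives
$$f_i(x)=\psi(x)+p_i\sin x+q_i(1-\cos x)$$
are regular. Condition (7) holds because $\psi'(x)\le s(x)\le\gamma_k$ for $x\ge Y_k$.

For large $x_0$ we thus have $x_k\ge Y_k\to\infty$, while $|x_{k+1}-x_k|\le C\alpha_k\to0$. So $x_k$ visits the middle third of every sufficiently distant cliff, and $\limsup|f'(x_k)|\ge c_*$. This contradicts $\mathcal E_k\to0$. ∎

### F. Proof of Theorem 5

Since $\alpha_k\gamma_k$ decreases, $\gamma_kY_k\ge k\alpha_k\gamma_k^2\ge a^3/(2b^2)$ for $k\ge1$. Hence $c_0:=\inf_k\gamma_kY_k>0$. In particular, $Y_k\to\infty$ and $\sum\alpha_k=\infty$.

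Let $c_1=2\max_i(|p_i|+|q_i|)$, fix $R$ with $R^3\ge6c_1/c_0$, and take $\eta$ from Lemma 6. Set
$$A(x)=(X^2+x^2)^{3/8},\qquad f=c_1RA^2.$$
Direct differentiation gives
$$|A'|\le X^{-1/4},\qquad f'/A=2c_1RA',\qquad0<f''\le\tfrac32c_1RX^{-1/2}.$$
So the derivative bounds in Lemma 6 hold for large $X\ge1$.

Define $f_i$ as in that lemma. Since $\mathbf u''=-\mathbf u$, the integrand $A\,u_i(\phi)$ equals $-A^2\frac{d}{dt}u_i'(\phi(t))$. Integrating by parts, and using that $A$ increases with $|x|$, we get
$$|f_i(x)-f(x)|\le2\sup|u_i'|\,A(x)^2\le f(x).$$
Thus $f_i\ge0$. Moreover,
$$f_i''=f''+A'u_i(\phi)+u_i'(\phi),\qquad f_i'''=f'''+A''u_i(\phi)+\frac{A'u_i'(\phi)+u_i''(\phi)}A$$
are bounded.

For $x>0$ we have $A'(x)\le\frac34x^{-1/4}$ and $\phi(x)\le4x^{1/4}$, so $A'\phi\le3$. If $\phi(x)\ge R^2Y_k$, then
$$\frac{f'(x)}{A(x)}\le\frac{6c_1}{RY_k}\le\frac{6c_1\gamma_k}{Rc_0}\le R^2\gamma_k,$$
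which is (7). For all large $x_0$, Lemma 6 gives
$$x_k\ge(R^2Y_k/4)^4\to\infty,\qquad\|\tilde{\mathbf w}_k\|=O(x_k^{3/4}).$$
Hence $w_i(k)\to\infty$ and $f'(w_i(k))\to\infty$ for each $i$.

Finally, $Y_{k+1}^2-Y_k^2\ge2c_0\alpha_k$, so $x_k$ is at least a positive constant times $(\sum_{j<k}\alpha_j)^2$. Since $x_k-x_0=-\sum_{j<k}\alpha_jh_j$, the sequence $h_k$ is unbounded. ∎

### G. Proof of Theorem 6

If $3\delta_2-2\delta_1>1$, then (4) and (S) hold, and Theorem 3 applies. Suppose $3\delta_2-2\delta_1\le1$. Then $\delta_2<1$, and there is $\kappa\in(0,1]$ with
$$\frac\kappa{1+\kappa}=\frac{\delta_2-\delta_1}{1-\delta_2}.$$

*Step 1: the problem.* Let $d=1$ and $s(x)=(1+x^2)^{-\kappa/2}$, and take $\psi$ from Lemma 5 with $\eta=1$. Choose $\mathbf p\in\mathcal S$ with $\langle\mathbf p,G\mathbf p\rangle=12$. Set
$$\mathbf u(x)=\mathbf p\sin x,\qquad\Gamma(x)=s(x)(2+\sin2x),$$
$$f(x)=\psi(x)+\int_0^xs(t)(12\sin2t-3\cos4t)\,dt,\qquad f_i(x)=f(x)-p_i\cos x.$$
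Integration by parts shows that the integral is bounded, so the $f_i$ are regular. We also have $|\Gamma'|\le3\Gamma$ and
$$\Gamma\,\langle\mathbf u',G\mathbf u\rangle-f'=3s-\psi'.\tag{16}$$

*Step 2: the step-sizes.* Run (2) without noise from $\mathbf w_0=\mathbf 1x_0-\Gamma(x_0)G\mathbf u(x_0)$, where $x_0>0$, using
$$\alpha_k=a(k+1)^{-\delta_2},\qquad\beta_k=\alpha_k/\Gamma(x_k),\qquad 0<a\le1.$$
The run is deterministic, so this defines a fixed sequence $\beta_k$, with $\gamma_k=\Gamma(x_k)$. Constants in Steps 2 and 3 do not depend on $a$ or $x_0$.

The gradients are bounded, so $|x_{k+1}-x_k|\le C\alpha_k$ and $|x_k|\le x_0+C(k+1)^{1-\delta_2}$. Since $\Gamma(x)\ge1/(1+|x|)$ and $\delta_2>1/2$, we get $\beta_k\le a(C+x_0)$. For each $x_0$, we choose $a$ so that this is at most $b$.

*Step 3: the trajectory.* Let $D_k=\|\tilde{\mathbf w}_k+\gamma_kG\mathbf u(x_k)\|_*$. We claim that, for a suitable $K$ and all large $x_0$,
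$$x_k\ge x_0\quad\text{and}\quad D_k\le K\gamma_k^2\quad\text{for all }k.$$
This holds for $k=0$. Assume it holds for $k$. Since $\gamma_k\le3s(x_0)$, taking $x_0$ large ensures $K\gamma_k\le1$. Then $\|\tilde{\mathbf w}_k\|\le C\gamma_k$, with $C$ independent of $K$.

Expand the gradients around $x_k$. The term containing $f''(x_k)$ averages to zero because $\tilde{\mathbf w}_k\in\mathcal S$. By (16),
$$x_{k+1}-x_k=\alpha_k\big[3s(x_k)-\psi'(x_k)+O((1+K)\gamma_k^2)\big].$$
For large $x_0$, the error term has modulus at most $s(x_k)$. Hence
$$x_{k+1}-x_k\ge\alpha_ks(x_k),\qquad x_{k+1}-x_k\le4\alpha_ks(x_k)\ \text{ if }x_k\text{ is off the cliffs}.\tag{17}$$

Next, $M\nabla F(\mathbf w_k)=\mathbf u(x_k)+O(\gamma_k)$ and $\gamma_{k+1}=\gamma_k(1+O(\alpha_k))$. Lemma 2 and $\alpha_k\gamma_k=\beta_k\gamma_k^2$ give
$$D_{k+1}\le(1-\lambda\beta_k)D_k+C_4\beta_k\gamma_k^2,$$
with $C_4$ independent of $K$. Take $K=2C_4/\lambda$, so that $D_{k+1}\le K\gamma_k^2(1-\lambda\beta_k/2)$. Since $\gamma_{k+1}^2\ge\gamma_k^2(1-C\gamma_k\beta_k)$, this is at most $K\gamma_{k+1}^2$ for large $x_0$. The induction is complete.

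*Step 4: the order of $\beta_k$.* Let $t_k=\sum_{j<k}\alpha_j\asymp k^{1-\delta_2}$. The first inequality in (17) gives $t_k\le x_k/s(x_k)$, so $x_k\to\infty$.

At most two cliffs meet $[x_k/2,x_k]$, and the step lengths are bounded. For large $k$, the steps before time $k$ that start in this interval and off the cliffs therefore cover a distance of at least $x_k/4$. The second inequality in (17) gives $t_k\ge x_k/(16s(x_k/2))$.

Thus $x_k^{1+\kappa}\asymp k^{1-\delta_2}$. It follows that $\gamma_k\asymp x_k^{-\kappa}\asymp(k+1)^{-(\delta_2-\delta_1)}$ and $\beta_k\asymp(k+1)^{-\delta_1}$, as required. Finally, $x_k\to\infty$ with vanishing steps, so it visits the middle third of every sufficiently distant cliff. Since $f'-\psi'\to0$ at infinity, $\limsup|f'(x_k)|\ge c_*$, and $\mathcal E_k$ does not tend to zero. ∎
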